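\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Sharp step size conditions for gradient projection]{On sharp step size conditions for the continuous gradient projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the system
\[
x'(t)+x(t)=P_Q\big(x(t)-\lambda(t)\nabla f(x(t))\big),\quad t\geq0,
\]
in a Hilbert space, for a smooth convex function $f$ which satisfies a H\"olderian error bound of exponent $\theta\in]0,\frac12]$ on the closed convex set $Q$. Among all positive locally integrable step sizes $\lambda$ with infinite integral, we characterize those for which the decay rates of the unconstrained gradient system always remain valid. This answers a question of R.~May. The condition holds for every bounded $\lambda$, and for $\lambda(t)=e^{\beta t}$ with $\beta>0$ it reads $\beta<1-2\theta$. We also locate the loss of convergence. If $\lambda'/\lambda$ has a finite limit $\beta$, convergence for all problems with Lipschitz gradient is equivalent to $\lambda(t)=O(e^t)$ when $\theta<\frac12$, and to $\beta\leq1$ when $\theta=\frac12$.
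\end{abstract}
\maketitle

\section{Introduction and statement of the results}

Let $Q$ be a non-empty closed convex subset of a real Hilbert space $\mathcal H$, and denote by $P_Q$ the projection onto $Q$. We are given a convex $C^1$ function $f:\mathcal H\to\mathbb R$ with locally Lipschitz gradient such that $S:=\arg\min_Qf\neq\emptyset$, and we write $f_Q^*=\min_Qf$. The step size $\lambda:[0,+\infty[\to]0,+\infty[$ is only required to be locally integrable, with
\begin{equation}
\Gamma(t):=1+\int_0^t\lambda(s)\,ds\to+\infty\quad\text{as }t\to+\infty.
\end{equation}
We study the locally absolutely continuous solutions of
\begin{equation}
\left\{
\begin{array}{l}
x'(t)+x(t)=P_Q\big(x(t)-\lambda(t)\nabla f(x(t))\big)\quad\text{for a.e. }t\geq0,\\
x(0)=x_0\in Q.
\end{array}
\right.\tag{CGP}
\end{equation}
Most of our results involve the global H\"olderian error bound
\begin{equation}
(f(y)-f_Q^*)^\theta\geq\kappa\,\dist(y,S)\quad\forall y\in Q,\tag{GHEB}
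\end{equation}
where $\kappa>0$ and $\theta\in]0,\frac12]$. We call $\mathcal P_\theta$ the class of all problems $(\mathcal H,Q,f,x_0)$ as above which satisfy (GHEB) for some $\kappa>0$.

For constant $\lambda$, the weak convergence of the trajectories goes back to Antipin \cite{Ant} and Bolte \cite{Bo}. The proximal version of the system, again with a constant step, was studied by Bo\c t and Csetnek \cite{BC} under the Kurdyka--\L ojasiewicz property and by Gokhale, Davydov and Bullo \cite{GDB} under a proximal Polyak--\L ojasiewicz inequality. Variable steps were treated by May \cite[Theorem 1.1]{May}, who obtained weak convergence and $f(x(t))-f_Q^*=o(1/\Gamma(t))$ when $\lambda'$ is integrable. Such a $\lambda$ is bounded. Our first theorem needs no regularity and allows exponential growth.

\begin{theorem}\label{Th1}
The system (CGP) has a unique global solution $x$, and this solution stays in $Q$. Suppose that $\lambda\leq\beta\Gamma+C$ a.e. for some $\beta\in]0,1]$ and $C\geq0$. Then $x(t)$ converges weakly to a point of $S$, and strongly if (GHEB) holds. Moreover, $\Gamma(t)(f(x(t))-f_Q^*)$ is bounded, and it tends to $0$ if $\beta<1$.
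\end{theorem}

We turn to the decay rates. The main result of \cite{May}, its Theorem 1.3, concerns non-increasing functions $\lambda$. For $\theta<\frac12$ it gives
\begin{equation}\label{old}
\|x(t)-x_\infty\|=O\Big(\int_t^{+\infty}\Gamma(s)^{-\frac{\theta}{1-2\theta}}\frac{ds}s\Big),\quad
f(x(t))-f_Q^*=O\Big(\frac{\Gamma(t)^{-\frac{2\theta}{1-2\theta}}}{t\lambda(t)}\Big),
\end{equation}
provided that the integral is finite. For $\theta=\frac12$ it gives
\begin{equation}\label{exp}
\|x(t)-x_\infty\|=O(e^{-\delta\Gamma(t)}),\quad f(x(t))-f_Q^*=O(e^{-\delta\Gamma(t)})
\end{equation}
for some $\delta>0$, provided that $e^{-c\Gamma(t)}/(1+t)$ is integrable for every $c>0$. When $Q=\mathcal H$, neither monotonicity nor these integrability conditions are needed, and (\ref{old}) improves to
\begin{equation}\label{pol}
\|x(t)-x_\infty\|=O\big(\Gamma(t)^{-\frac{\theta}{1-2\theta}}\big),\quad f(x(t))-f_Q^*=O\big(\Gamma(t)^{-\frac{1}{1-2\theta}}\big),
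\end{equation}
see \cite[Theorem 1.4]{May}. Both orders in (\ref{pol}) are attained by $f(y)=|y|^{1/\theta}$ on $\mathbb R$. May asked in \cite[Remark 1.1]{May} whether the unconstrained result extends to (CGP), and pointed to the discrete analogue in \cite{FGP}.

The answer depends on the following index, similar to a Bohl exponent. Let $\sigma(\lambda)\in[0,+\infty]$ be the supremum of the numbers $\gamma\geq0$ for which there exist $M,C>0$ such that
\begin{equation}\label{ind}
\int_s^t\min\Big\{1,M\frac{\lambda(r)}{\Gamma(r)}\Big\}dr\geq\gamma\ln\frac{\Gamma(t)}{\Gamma(s)}-C\quad\text{for all }0\leq s\leq t.
\end{equation}
Here is our main result.

\begin{theorem}\label{Th2}
\leavevmode
\begin{enumerate}
\item Let $\theta\in]0,\frac12[$. If
\begin{equation}\label{C1}
\sigma(\lambda)>\frac1{1-2\theta},
\end{equation}
then, for every problem in $\mathcal P_\theta$, the trajectory has finite length, converges strongly to some $x_\infty\in S$ and satisfies (\ref{pol}). Conversely, if the second estimate in (\ref{pol}) holds for every problem in $\mathcal P_\theta$, then (\ref{C1}) holds.

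\item Let $\theta=\frac12$. If
\begin{equation}\label{C2}
\Gamma(t)=O\Big(\int_0^t\min\{1,\lambda(s)\}\,ds\Big)\quad\text{as }t\to+\infty,
\end{equation}
then, for every problem in $\mathcal P_{1/2}$, the trajectory has finite length, converges strongly to some $x_\infty\in S$ and satisfies (\ref{exp}) for some $\delta>0$. Conversely, if every problem in $\mathcal P_{1/2}$ satisfies the second estimate in (\ref{exp}) for some $\delta>0$, then (\ref{C2}) holds.
\end{enumerate}
\end{theorem}

These conditions are easy to test on the usual step sizes.

\begin{corollary}\label{Co1}
We have $\sigma(\lambda)\geq\big(\limsup_{t\to+\infty}\lambda(t)/\Gamma(t)\big)^{-1}$, with equality if $\lambda/\Gamma$ has a finite limit. In particular:
\begin{enumerate}
\item If $\lambda$ is bounded, then every problem in $\mathcal P_\theta$ satisfies (\ref{pol}) when $\theta<\frac12$ and (\ref{exp}) when $\theta=\frac12$.
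\item If $\theta<\frac12$ and $\lambda(t)=(1+t)^\alpha$ with $\alpha\geq-1$, then (\ref{pol}) holds on $\mathcal P_\theta$.
\item If $\theta<\frac12$ and $\lambda(t)=e^{\beta t}$ with $\beta>0$, then (\ref{pol}) holds on the whole of $\mathcal P_\theta$ if and only if $\beta<1-2\theta$.
\end{enumerate}
\end{corollary}

As $\lambda\to+\infty$, the system (CGP) formally becomes the Frank--Wolfe flow. Bolte, Combettes and Pauwels \cite{BCP} showed that the iterates of the Frank--Wolfe algorithm can oscillate forever above a segment of minimizers. Our last theorem says exactly how fast a regular step size must grow for convergence to fail in (CGP) in spite of the error bound.

\begin{theorem}\label{Th3}
Assume that $\lambda$ is of class $C^1$ and that $\lambda'(t)/\lambda(t)\to\beta\in\mathbb R$. Consider the problems in $\mathcal P_\theta$ for which $\nabla f$ is Lipschitz on $\mathcal H$.
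\begin{enumerate}
\item For $\theta\in]0,\frac12[$, all their trajectories converge strongly if and only if $\lambda(t)=O(e^t)$.
\item For $\theta=\frac12$, all their trajectories converge strongly if and only if $\beta\leq1$.
\end{enumerate}
When the condition fails, there is such a problem with $Q$ bounded whose trajectory has no weak limit. If $\beta>1$, it can be chosen finite dimensional.
\end{theorem}

\begin{remark}
Theorem \ref{Th2} is stronger than (\ref{old}) even for non-increasing step sizes. For $\lambda(t)=1/(1+t)$ and $\theta<\frac12$, the integral in (\ref{old}) is finite only if $\theta>\frac13$. The estimates (\ref{pol}) hold without this restriction, and both are smaller by a factor $\ln t$.
\end{remark}

\begin{remark}
Theorem \ref{Th3} with $\lambda(t)=e^{\beta t}$ shows that Theorem \ref{Th1} is false for every $\beta>1$. The dimension of our counterexample depends on $\beta$. Our examples at the two borderlines, $\sigma(\lambda)=\frac1{1-2\theta}$ in Theorem \ref{Th2} and $\beta=1$ in Theorem \ref{Th3}, are infinite dimensional.
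\end{remark}

Section 2 contains the basic inequalities and the proof of Theorem \ref{Th1}. The direct part of Theorem \ref{Th2} is proved in Section 3, together with its version under a local \L ojasiewicz inequality. The converse part and Corollary \ref{Co1} are proved in Section 4. Sections 5 and 6 establish the two directions of Theorem \ref{Th3}.

\section{Weak convergence of (CGP) for irregular and unbounded step sizes}

Along a solution, and for $z\in S$, we put
\begin{gather*}
E=f(x)-f_Q^*,\qquad d=\dist(x,S),\qquad\varphi_z=\tfrac12\|x-z\|^2,\\
D_z=\langle\nabla f(x),x-z\rangle-E.
\end{gather*}
By convexity $D_z\geq0$. We write $D(t)$ for $D_z(t)$ with $z=P_S(x(t))$.

Near each point of $\mathcal H$, the map $y\mapsto P_Q(y-\lambda(t)\nabla f(y))-y$ is bounded and Lipschitz with constants $O(1+\lambda(t))$. Picard's method therefore gives a unique maximal solution on some interval $[0,T^*[$. With $p=x+x'\in Q$, we have
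\begin{equation}\label{duh}
x(t)=e^{s-t}x(s)+\int_s^te^{r-t}p(r)\,dr\quad(s\leq t).
\end{equation}
For $s=0$ this is an average of points of $Q$, so $x(t)\in Q$. As in \cite{Bo,May}, we start from the variational inequality of the projection: for a.e. $t$,
\[
\langle x'+x-w,\,x'+\lambda\nabla f(x)\rangle\leq0\quad\forall w\in Q.
\]
The choices $w=x(t)$ and $w=z\in S$ give
\begin{gather}
\|x'\|^2+\lambda E'\leq0,\label{A}\\
\varphi_z'+\|x'\|^2+\lambda(E'+E+D_z)\leq0.\label{B}
\end{gather}
Thus $E$ is non-increasing and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{len}
\int_s^t\|x'(r)\|\,dr\leq\sqrt{(\Gamma(t)-\Gamma(s))E(s)}.
\end{equation}
If $T^*$ were finite, $x$ would have a limit at $T^*$ by (\ref{len}) and could be continued. Hence $T^*=+\infty$.

We need two lemmas. The second inequality of the first one plays the role that the proximal Polyak--\L ojasiewicz inequality has in \cite{GDB}. What matters here is its explicit dependence on $\lambda$.

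\begin{lemma}\label{Le1}
Almost everywhere,
\begin{equation}\label{FW}
E'+E+D\leq\frac{d^2}{4\lambda}.
\end{equation}
Under (GHEB) we also have, for every $\varepsilon\in]0,1[$ and a.e. on $\{E>0\}$,
\begin{equation}\label{key}
-\frac{E'}E\geq(1-\varepsilon)\min\{1,4\varepsilon\kappa^2\lambda E^{1-2\theta}\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and $z=P_S(x(t))$, so that $\varphi_z'(t)\geq-d\|x'\|$. For $\eta\in[0,1]$, we add (\ref{A}) and (\ref{B}) with the weights $1-\eta$ and $\eta$:
\[
-\lambda E'\geq\|x'\|^2-\eta d\|x'\|+\eta\lambda(E+D)\geq\eta\lambda(E+D)-\tfrac14\eta^2d^2.
\]
The choice $\eta=1$ gives (\ref{FW}). If $\eta$ is the minimum appearing in (\ref{key}), then $d^2\leq\kappa^{-2}E^{2\theta}$ implies $\frac14\eta d^2\leq\varepsilon\lambda E$, and (\ref{key}) follows.
\end{proof}

The second lemma is a standard quasi-Fej\'er argument.

\begin{lemma}\label{Le2}
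Suppose that $d(t)\to0$, and that there is a function $A$, with a finite limit at $+\infty$, such that $\varphi_z+A$ is non-increasing for every $z\in S$. Then $x(t)$ converges strongly to a point of $S$.
\end{lemma}

\begin{proof}
Taking $z=P_S(x(s))$, we get for $t\geq s$
\[
\|x(t)-x(s)\|\leq d(s)+\sqrt{d(s)^2+2|A(s)-A(t)|}.
\]
So $x$ satisfies the Cauchy criterion, and its limit lies in the closed set $S$.
\end{proof}

We can now finish the proof of Theorem \ref{Th1}.

\begin{proof}
Let $\mu=\beta\Gamma+C$ and $W_z=\varphi_z+\mu E$. Since $\mu\geq\lambda$ and $E'\leq0$, inequality (\ref{B}) gives
\[
W_z'\leq\varphi_z'+\lambda E'+\beta\lambda E\leq-(1-\beta)\lambda E.
\]
Hence $x$ and $\Gamma E$ are bounded, and by weak lower semicontinuity every weak cluster point of $x$ belongs to $S$. We conclude as in Opial's lemma \cite{Op}. If $z_1,z_2$ are two such points, then $W_{z_1}-W_{z_2}$ converges, hence so does $\langle x(t),z_2-z_1\rangle$. This forces $z_1=z_2$, and $x(t)$ converges weakly.

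If $\beta<1$, then $\lambda E$ is integrable and $(\Gamma(t)-\Gamma(s))E(t)\leq\int_s^{+\infty}\lambda E$. Letting $t$ and then $s$ tend to $+\infty$ shows that $\Gamma E\to0$.

Finally, under (GHEB) we have $d\to0$. The function $\frac12d^2+\mu E=\inf_{z\in S}W_z$ is non-increasing, so $\mu E$ has a finite limit. Lemma \ref{Le2} applies with $A=\mu E$.
\end{proof}

\section{Decay rates of (CGP) under the (GHEB) hypothesis}

The following estimate also provides rates when (\ref{C1}) fails.

\begin{proposition}\label{Pr1}
Assume (GHEB), and let $0<\gamma<\sigma(\lambda)$ with $(1-2\theta)\gamma\leq1$. Then $E=O(\Gamma^{-\gamma})$. If moreover $\gamma>1$, then
\[
\int_t^{+\infty}\|x'(s)\|\,ds=O\big(\Gamma(t)^{-\frac{\gamma-1}2}\big).
\]
\end{proposition}

\begin{proof}
Choose $\varepsilon\in]0,1[$ and $M,C>0$ such that (\ref{ind}) holds with $\gamma/(1-\varepsilon)$ in place of $\gamma$. Let $Y=\Gamma^\gamma E$ and $K>E(0)=Y(0)$. Since $1-2\theta-1/\gamma\leq0$, at every time where $Y\geq K$ we have
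\[
\Gamma E^{1-2\theta}=Y^{1/\gamma}E^{1-2\theta-1/\gamma}\geq K^{1/\gamma}(1+E(0))^{1-2\theta-1/\gamma}.
\]
We fix $K$ so large that the right-hand side is at least $M/(4\varepsilon\kappa^2)$.

Suppose that $Y(t)>K$, and let $s<t$ be the last time before $t$ at which $Y(s)=K$. By (\ref{key}) and (\ref{ind}),
\[
\ln\frac{E(s)}{E(t)}\geq(1-\varepsilon)\int_s^t\min\Big\{1,M\frac\lambda\Gamma\Big\}dr\geq\gamma\ln\frac{\Gamma(t)}{\Gamma(s)}-C.
\]
Therefore $Y\leq Ke^C$ on $[0,+\infty[$.

For the length we use a dyadic argument as in \cite{May}, but in the variable $\Gamma$ instead of $t$. Define $t_j$ by $\Gamma(t_j)=2^j\Gamma(t)$. By (\ref{len}),
\[
\int_t^{+\infty}\|x'\|\,ds\leq\sum_{j\geq0}\sqrt{\Gamma(t_j)E(t_j)}\leq\sqrt{Ke^C}\sum_{j\geq0}\big(2^j\Gamma(t)\big)^{-\frac{\gamma-1}2}.\qedhere
\]
\end{proof}

Let us deduce the direct part of Theorem \ref{Th2}.

\begin{proof}
Under (\ref{C1}), we apply Proposition \ref{Pr1} with $\gamma=\frac1{1-2\theta}$, for which $\frac{\gamma-1}2=\frac\theta{1-2\theta}$.

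If $\theta=\frac12$, then (\ref{key}) with $\varepsilon=\frac12$ gives $E'\leq-c\min\{1,\lambda\}E$ for some $c>0$. Under (\ref{C2}) it follows that $E=O(e^{-2\delta\Gamma})$ for some $\delta>0$. Summing (\ref{len}) between the times $t_j$ defined by $\Gamma(t_j)=\Gamma(t)+j$, we get $\int_t^{+\infty}\|x'\|\,ds=O(e^{-\delta\Gamma(t)})$.

In both cases $x$ has a strong limit $x_\infty$, with $\|x(t)-x_\infty\|\leq\int_t^{+\infty}\|x'\|\,ds$. It belongs to $S$ because $E\to0$.
\end{proof}

\begin{remark}
Theorem 1.4 of \cite{May} is stated locally, and the direct part of Theorem \ref{Th2} localizes in the same way. Let $\iota_Q$ be the indicator function of $Q$, and suppose that
\[
\dist\big(0,\partial(f+\iota_Q)(y)\big)\geq c\,(f(y)-f_Q^*)^{1-\theta}
\]
for some $c>0$ and all $y\in Q$ near a point $x^*\in S$. By \cite[Theorem 5]{BNPS}, the inequality (GHEB) then holds on $Q\cap B(x^*,r)$ for some $r,\kappa>0$. The above estimates are valid up to the first exit time from this ball, with constants which are uniform for $E(0)\leq1$. The length covered before that time is thus at most
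\[
\sum_{j\geq0}\sqrt{2^j\min\{E(0),C2^{-j/(1-2\theta)}\}}\quad\text{or}\quad\sum_{j\geq0}\sqrt{\min\{E(0),Ce^{-2\delta j}\}},
\]
according as $\theta<\frac12$ or $\theta=\frac12$. These sums tend to $0$ with $E(0)$. So for $x_0\in Q$ close to $x^*$ the trajectory never leaves the ball, and the conclusions hold.
\end{remark}

\section{Necessity of the conditions on the step size}

We now prove the converse part of Theorem \ref{Th2}. For each $\theta$, one test problem, independent of $\lambda$, is enough.

\begin{proof}
\underline{The case $\theta=\frac12$.} Take $Q=[0,1]$, $f(y)=y^2/2$ and $x_0=1$. Then $x'=-\min\{1,\lambda\}x$, so $E(t)=\frac12\exp(-2\int_0^t\min\{1,\lambda\}ds)$. Hence $E=O(e^{-\delta\Gamma})$ implies (\ref{C2}).

\smallskip\noindent\underline{The case $\theta<\frac12$.} Put $a=1-2\theta$, and for $j\geq0$ let $\rho_j=2^{-j\theta/a}$ and $c_j=2^{-j-1}\rho_j$. Note that $c_j\rho_j=\frac122^{-j/a}=\frac12\rho_j^{1/\theta}$. In $\mathcal H=\ell^2$ we take
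\[
Q=\prod_{j\geq0}[0,\rho_j],\qquad f(y)=\sum_{j\geq0}c_jy_j,\qquad x(0)=(\rho_j)_{j\geq0}.
\]
Here $S=\{0\}$. For $y\in Q\setminus\{0\}$ and $R=f(y)^\theta$, we have
\[
y_j\leq\rho_j\quad\text{and}\quad y_j\leq f(y)/c_j=2R\,(R/\rho_j)^{\frac1\theta-1}.
\]
We use the first bound when $\rho_j\leq R$ and the second one otherwise. Summing two geometric series gives $\|y\|\leq C_\theta R$, so the problem belongs to $\mathcal P_\theta$.

The coordinates $y_j(t)$ of $x(t)$ solve $y_j'=-\min\{y_j,\lambda c_j\}$, and are positive and non-increasing. Define $t_j$ by $\Gamma(t_j)=2^j$. Then
\[
y_j(t_j)\geq\rho_j-2^jc_j=\tfrac12\rho_j,\qquad c_jy_j(t_j)\geq\tfrac142^{-j/a}.
\]
Assume that $E\leq K\Gamma^{-1/a}$ on $[0,+\infty[$. As in Datko's stability theorem \cite{Da}, a bound on a sum will produce a strict gain in an exponent. Fix an integer $N\geq8K$, and let $n\geq N$. Since $\sum_jc_jy_j(t_n)\leq K2^{-n/a}$, some $j\in\{n-N,\dots,n-1\}$ satisfies $c_jy_j(t_n)\leq\frac182^{-n/a}$. Consequently there is $\tau\in]t_j,t_n]$ with
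\[
y_j(\tau)=2^{-1-(n-j)/a}\,y_j(t_j).
\]
On $[t_j,\tau]$ we have $y_j\geq2^{-2-N/a}\rho_j$ and $\Gamma\leq2^{j+N}$, so that $c_j\Gamma/y_j\leq M:=2^{1+N+N/a}$. Thus $-y_j'/y_j\leq\min\{1,M\lambda/\Gamma\}$ on this interval. With $\gamma=\frac1a+\frac1N$, we obtain
\[
\int_{t_j}^{t_n}\min\Big\{1,M\frac\lambda\Gamma\Big\}dr\geq\Big(1+\frac{n-j}a\Big)\ln2\geq\gamma(n-j)\ln2.
\]

Now let $0\leq s\leq t$. Let $i$ be the smallest index with $t_i\geq s$, and $n$ the largest index with $t_n\leq t$. Starting from $n$, we repeat the step $n\mapsto j$ as long as the current index is at least $i+N$. Adding the resulting inequalities gives
\[
\int_s^t\min\Big\{1,M\frac\lambda\Gamma\Big\}dr\geq\gamma(n-i-N)\ln2\geq\gamma\ln\frac{\Gamma(t)}{\Gamma(s)}-\gamma(N+2)\ln2,
\]
the first inequality being trivial if $n<i+N$. Hence $\sigma(\lambda)\geq\gamma>1/a$.
\end{proof}

It remains to check Corollary \ref{Co1}.

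\begin{proof}
If $\lambda/\Gamma\leq1/\gamma$ for large $t$, then $\min\{1,\gamma\lambda/\Gamma\}=\gamma(\ln\Gamma)'$ for a.e. large $t$, and (\ref{ind}) holds with $M=\gamma$. This proves the lower bound on $\sigma(\lambda)$. If $\lambda/\Gamma\to\beta\in]0,+\infty[$, then $\ln\Gamma(t)\sim\beta t$, and (\ref{ind}) with $s=0$ forces $\gamma\beta\leq1$. This proves the equality.

In cases (1) and (2) we have $\lambda/\Gamma\to0$, and in case (3) $\lambda/\Gamma\to\beta$. Since a bounded $\lambda$ also satisfies (\ref{C2}), the three assertions follow from Theorem \ref{Th2}.
\end{proof}

\section{Strong convergence of (CGP) at the critical growth}

This section proves that the conditions of Theorem \ref{Th3} are sufficient.

\begin{proof}
Each condition implies $\beta\leq1$. By l'H\^opital's rule $\lambda/\Gamma\to\beta$, so $\beta\geq0$ and $\sigma(\lambda)=1/\beta$. If $\beta<1$, Proposition \ref{Pr1} applies with some $\gamma>1$, and the trajectory has finite length. We may therefore assume that $\beta=1$. Then
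\[
m(t):=e^{-t}\lambda(t)=e^{o(t)},\qquad\Gamma(t)=e^{t+o(t)}.
\]
Proposition \ref{Pr1} with $\gamma=\frac34$ and (GHEB) give $d^2\leq e^{-\frac32\theta t+o(t)}$. Hence
\[
R(t):=\int_t^{+\infty}\frac{d(s)^2}{4m(s)}\,ds=O(e^{-\theta t}).
\]
Let $Z=e^tE+R\geq0$. By (\ref{FW}) and (\ref{B}),
\begin{equation}\label{Z}
Z'\leq-e^tD\leq0,\qquad\varphi_z'\leq-m\,(e^tE)'\leq-mZ'\quad\forall z\in S.
\end{equation}
By Lemma \ref{Le2} with $A(t)=\int_0^tmZ'ds$, it suffices to prove that $mZ'$ is integrable. This is clear if $m$ is bounded, which settles assertion (1).

Let now $\theta=\frac12$, and let $L>0$ be a Lipschitz constant of $\nabla f$. Fix $z_0\in S$ and set
\[
\ell(y)=\langle\nabla f(z_0),y-z_0\rangle,\qquad h=f-f_Q^*-\ell.
\]
We have $\ell\geq0$ on $Q$ and $h\geq0$ on $\mathcal H$. So $\ell$, $h$ and $\nabla h$ vanish on $S$, and $\|\nabla h\|^2\leq2Lh$. The classical inequality for convex functions with $L$-Lipschitz gradient,
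\[
f(z)-f(x)-\langle\nabla f(x),z-x\rangle\geq\tfrac1{2L}\|\nabla f(x)-\nabla f(z)\|^2,
\]
shows that $D\geq\frac1{2L}\|\nabla h(x)\|^2$. By convexity, $h(x)\leq d\,\|\nabla h(x)\|$. Define
\[
B=e^th(x)+R,\qquad J=e^t\ell(x),\qquad Y=e^td^2.
\]
Then $Z=B+J$ and $J'=e^t\ell(x+x')\geq0$. Together with (\ref{Z}), this gives
\begin{equation}\label{Bp}
B'\leq Z'\leq0,\qquad YB'\leq-\frac{(B-R)^2}{2L}.
\end{equation}

Next we bound $Y$ in terms of $B$. For $r\geq t$, let $w=e^{t-r}(x(t)-P_S(x(t)))$ and $y=x(r)-w$. By (\ref{duh}), $y\in Q$. Moreover,
\begin{gather*}
e^r\|w\|^2=e^{t-r}Y(t),\qquad e^r\ell(y)=J(r)-J(t)\leq B(t),\\
h(y)\leq h(x(r))+\|\nabla h(x(r))\|\|w\|+\tfrac L2\|w\|^2\leq2e^{-r}B(t)+L\|w\|^2.
\end{gather*}
By (GHEB), $d(r)^2\leq2\kappa^{-2}(\ell(y)+h(y))+2\|w\|^2$. Hence, for some $C_1=C_1(\kappa,L)>0$,
\begin{equation}\label{Y}
Y(r)\leq C_1\big(B(t)+e^{t-r}Y(t)\big)\quad\text{for all }r\geq t.
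\end{equation}

Fix $T\geq\max\{1,48LC_1\}$ with $C_1e^{-T}\leq\frac12$. Suppose that, for some $t\geq0$ and $b>0$,
\begin{equation}\label{rec}
B(t)\leq b,\qquad Y(t)\leq4C_1b,\qquad R(t)\leq b/4.
\end{equation}
By (\ref{Y}), $Y\leq3C_1b$ on $[t+T,t+2T]$. If we had $B(t+2T)>b/2$, then $B-R>b/4$ on this interval, and (\ref{Bp}) would give $B'\leq-b/(96LC_1)$ there. This would imply $B(t+2T)\leq b/2$, a contradiction. So the first two inequalities of (\ref{rec}) hold at time $t+2T$ with $\frac34b$ in place of $b$.

Since $R(2nT)=O(e^{-nT})$, induction shows that, for $b_0$ large enough, (\ref{rec}) holds for all $n$ with $t=2nT$ and $b=b_0(\frac34)^n$. Thus $B$ decays exponentially. As $m=e^{o(t)}$, we conclude that
\[
\int_0^{+\infty}m|Z'|\,dt\leq\int_0^{+\infty}m|B'|\,dt\leq\sum_{n\geq0}B(n)\max_{[n,n+1]}m<+\infty.\qedhere
\]
\end{proof}

\section{Non-convergent trajectories beyond the critical growth}

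In this section $\lambda$ is as in Theorem \ref{Th3}, so that $\lambda'/\lambda$ is bounded. We prescribe the trajectory first and obtain the objective function by interpolation, as is done in performance estimation \cite{THG}. We use the following theorem of Azagra and Mudarra \cite[Theorem 1.3]{AM}.

\begin{lemma}\label{Le3}
Let $X$ be a subset of a Hilbert space $\mathcal H$, and let $\Phi:X\to\mathbb R$ and $G:X\to\mathcal H$ satisfy, for some $L>0$,
\[
\Phi(y)-\Phi(z)-\langle G(z),y-z\rangle\geq\tfrac1{2L}\|G(y)-G(z)\|^2\quad\forall y,z\in X.
\]
Then there is a convex $C^1$ function $F$ on $\mathcal H$, with Lipschitz gradient, such that $F=\Phi$ and $\nabla F=G$ on $X$.
\end{lemma}

The next lemma starts from a curve $u$ tending to $0$ and a candidate gradient $v$ along it. If the convexity inequalities hold with a margin of size $\rho$, this margin can be used to sustain an oscillation in one extra variable.

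\begin{lemma}\label{Le4}
Let $\theta\in]0,\frac12]$, and let $\rho$ be a positive $C^1$ function on $[0,+\infty[$ with
\begin{equation}\label{rho}
-2\rho\leq\rho'\leq-\tfrac12\rho,\qquad\inf\lambda\rho^{1-2\theta}>0,\qquad\limsup_{t\to+\infty}\lambda(t)\rho(t)>0.
\end{equation}
Put $\Delta(s,t)=\min\{1,(s-t)^2\}\rho(\min\{s,t\})$. Suppose that there are a Hilbert space $\mathcal K$, curves $u\in C^2([0,+\infty[,\mathcal K)$ and $v\in C^1([0,+\infty[,\mathcal K)$, and constants $c,C>0$ such that, for all $s,t\geq0$:
\begin{enumerate}
\item[(a)] $\|u\|+\|u'\|+\|u''\|\leq C\rho^\theta$ and $\|v\|+\|v'\|\leq C\rho^{1/2}$;
\item[(b)] $\langle v(t),u(s)\rangle\geq0$ and $\langle v(t),u(s)+u'(s)\rangle\geq0$, and the latter product vanishes for $s=t$;
\item[(c)] $I(s,t):=\int_t^s\langle v(r)-v(t),u'(r)\rangle\,dr\geq c\,\Delta(s,t)$.
\end{enumerate}
Then $\mathcal P_\theta$ contains a problem in $\mathcal K\times\mathbb R$, with $Q$ bounded and $\nabla f$ Lipschitz, whose trajectory has no weak limit.
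\end{lemma}

\begin{proof}
\underline{The curve and the constraint set.} Let
\[
\zeta(t)=\int_0^t\frac{\lambda\rho}{1+\lambda\rho}\,ds,\qquad\xi=\sin\zeta,\qquad x=\varepsilon(u,\xi),
\]
where $\varepsilon\in]0,1[$ will be small. Since $\ln(\lambda\rho)$ is Lipschitz and $\limsup\lambda\rho>0$, we have $\zeta(t)\to+\infty$. Hence every point of $\Sigma=\{0\}\times[-\varepsilon,\varepsilon]$ is a strong cluster point of $x$. Define
\[
Q=\{(y,\eta)\in\mathcal K\times\mathbb R:\ \|y\|\leq1,\ |\eta|\leq1,\ \langle v(t),y\rangle\geq0\ \ \forall t\geq0\}.
\]
By (a) and (b), for $\varepsilon$ small we have $\|\varepsilon u\|<1$, $x\in Q$ and $x+x'\in Q$.

\smallskip\noindent\underline{Interpolation.} Let $\chi(y)=\|y\|^{1/\theta}$ for $\|y\|\leq1$, and $\chi(y)=1+(\|y\|-1)/\theta$ otherwise. This function is convex and has a Lipschitz gradient. In the open unit ball it is $C^2$, with $\|\nabla^2\chi(y)\|\leq\theta^{-2}\|y\|^{1/\theta-2}$. Set
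\[
a_1=\frac{\varepsilon u'}\lambda+\nabla\chi(\varepsilon u),\qquad a_2=\frac{\varepsilon\xi'}\lambda=\frac{\varepsilon\rho\cos\zeta}{1+\lambda\rho},\qquad G=\Big(\frac v\varepsilon-a_1,\,-a_2\Big).
\]
Below, $C$ denotes various constants independent of $\varepsilon$. From (a), (\ref{rho}) and the boundedness of $\lambda'/\lambda$, we get
\begin{equation}\label{aa}
\|a_1\|+\|a_1'\|\leq C\varepsilon\rho^{1-\theta},\qquad|a_2|+|a_2'|\leq C\varepsilon\rho.
\end{equation}
In particular $\|G\|+\|G'\|\leq C\varepsilon^{-1}\rho^{1/2}$, so that
\begin{equation}\label{GG}
\|G(s)-G(t)\|^2\leq C\varepsilon^{-2}\Delta(s,t).
\end{equation}
As $x'$ is bounded, $\Phi(t)=-\int_t^{+\infty}\langle G,x'\rangle\,dr$ is well defined, and
\[
\Phi(s)-\Phi(t)-\langle G(t),x(s)-x(t)\rangle=I(s,t)-\varepsilon I_1-\varepsilon I_2,
\]
where
\[
I_1=\int_t^s\langle a_1(r)-a_1(t),u'(r)\rangle\,dr,\qquad I_2=\int_t^s(a_2(r)-a_2(t))\xi'(r)\,dr.
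\]
Let $\tau=\min\{s,t\}$. The bounds on the derivatives in (\ref{aa}) give $|I_1|+|I_2|\leq C\varepsilon\rho(\tau)(s-t)^2$. On the other hand, $\int_\tau^{+\infty}\|u'\|\,dr\leq C\rho(\tau)^\theta$ gives $|I_1|\leq C\varepsilon\rho(\tau)$. Since $|\xi|\leq1$ and $|\xi'|\leq1$, we also have
\[
|I_2|\leq\int_\tau^{+\infty}|a_2|\,dr+2|a_2(t)|\leq C\varepsilon\rho(\tau).
\]
Thus $|I_1|+|I_2|\leq C\varepsilon\Delta(s,t)$. We fix $\varepsilon$ so small that
\begin{equation}\label{Br}
\Phi(s)-\Phi(t)-\langle G(t),x(s)-x(t)\rangle\geq\tfrac c2\Delta(s,t)\quad\forall s,t\geq0.
\end{equation}
Adding (\ref{Br}) to the same inequality with $s$ and $t$ exchanged shows that $x$ is injective. By (\ref{GG}), (\ref{Br}) and Lemma \ref{Le3}, there is a convex function $F$ with Lipschitz gradient such that $F(x(t))=\Phi(t)$ and $\nabla F(x(t))=G(t)$. Since $\Phi$ and $G$ tend to $0$, both $F$ and $\nabla F$ vanish on $\Sigma$. In particular $F\geq0$.

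\smallskip\noindent\underline{The objective function.} Put
\[
f(y,\eta)=F(y,\eta)+\chi(y)+\dist(\eta,[-\varepsilon,\varepsilon])^2.
\]
This function is convex, has a Lipschitz gradient and vanishes on $\Sigma$. Since $1/\theta\geq2$, for $(y,\eta)\in Q$ we have
\[
f(y,\eta)^\theta\geq\max\{\|y\|,\dist(\eta,[-\varepsilon,\varepsilon])\}\geq2^{-1/2}\dist((y,\eta),\Sigma).
\]
So $S=\Sigma$ and (GHEB) holds. Along the curve, $\nabla f(x)=(v/\varepsilon,0)-x'/\lambda$, that is,
\[
x-\lambda\nabla f(x)=x+x'-\frac\lambda\varepsilon(v,0).
\]
By (b) and the definition of $Q$, the vector $-(v(t),0)$ lies in the normal cone to $Q$ at $x(t)+x'(t)$. Hence $P_Q(x-\lambda\nabla f(x))=x+x'$, and $x$ solves (CGP).
\end{proof}

We complete the proof of Theorem \ref{Th3} by constructing $\rho$, $u$ and $v$ whenever its conditions fail.

\begin{proof}
\underline{The case $\beta>1$.} It is enough to treat $\theta=\frac12$. Indeed, when $f$ is bounded on $Q$, (GHEB) with this exponent implies (GHEB) with every smaller one. Fix $b$ with $1<b<\min\{2,\beta\}$, and put $\alpha=1-b/2\in]0,\frac12[$. The function $\rho(t)=e^{-bt}$ satisfies (\ref{rho}). Let
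\[
\Theta(r)=e^{-br}-1+b(1-e^{-r}),\quad r\in\mathbb R.
\]
We have $\Theta(0)=0$, $\Theta'(r)$ has the sign of $r$, and $\Theta''(0)=b^2-b>0$. Moreover $\Theta(r)\to b-1$ at $+\infty$ and $\Theta(r)\sim e^{-br}$ at $-\infty$. So, for some $c>0$,
\begin{equation}\label{Th}
\Theta(r)\geq2c\min\{1,r^2\}\max\{1,e^{-br}\}\quad\forall r\in\mathbb R.
\end{equation}
Choose an integer $n\geq1$ with $24e^{-n/2}\leq c\alpha$. By the Weierstrass theorem, there is a trigonometric polynomial $P$ of period $n+3$ such that
\[
0\leq P\leq1,\qquad P\geq\tfrac12\ \text{ on }[-2,-1],\qquad P\leq\tfrac c{48}\ \text{ on }[0,n].
\]
Define
\[
N(r)=K\sin^2(\pi r)P(r),\qquad k(r)=e^{-r}\int_{-\infty}^re^{\alpha w}N(w)\,dw,
\]
where $K>0$ is determined by $k(0)=b$. The interval $[-2,-1]$ contributes at least $K/(4e)$ to $k(0)$, so $K\leq24$. We claim that
\begin{equation}\label{k}
k(r)-be^{-r}=\int_0^re^{\alpha w-r}N(w)\,dw\leq c\min\{1,r^2\}\quad\forall r\in\mathbb R.
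\end{equation}
For $r\leq0$ the integral is non-positive. For $0\leq r\leq n$ we use $e^{\alpha w-r}\leq e^{w-r}$ and $N(w)\leq\frac c2\min\{1,\pi w\}$. For $r\geq n$ the integral is at most $24e^{-br/2}/\alpha\leq c$.

The function $T(r)=e^{br/2}k(r)=\int_0^{+\infty}e^{-\alpha w}N(r-w)\,dw$ is a trigonometric polynomial. Let $\mathcal K$ be the finite dimensional space spanned by its translates, with the $L^2$ inner product over a period. Let $U(s)=T(s+\cdot)$, and define $V(t)\in\mathcal K$ by $\langle V(t),y\rangle=y(-t)$ for all $y\in\mathcal K$. The curves $U$ and $V$ are smooth and periodic, so
\[
u(s)=e^{-bs/2}U(s),\qquad v(t)=e^{-bt/2}V(t)
\]
satisfy (a). Moreover $\langle v(t),u(s)\rangle=e^{-bt}k(s-t)$. Since $k\geq0$, $k(r)+k'(r)=e^{-br/2}N(r)\geq0$ and $N(0)=0$, condition (b) holds. Finally $k'(0)=-b$, so that, with $r=s-t$,
\[
I(s,t)=e^{-bs}-e^{-bt}-e^{-bt}(k(r)-b)=e^{-bt}\big(\Theta(r)-k(r)+be^{-r}\big).
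\]
By (\ref{Th}) and (\ref{k}), this is at least $c\,\Delta(s,t)$. Lemma \ref{Le4} applies.

\smallskip\noindent\underline{The case $\beta=1$, $\theta<\frac12$ and $e^{-t}\lambda(t)$ unbounded.} Choose $t_n\to+\infty$ with $e^{-t_n}\lambda(t_n)\geq2^n$, and $\eta\in]0,\frac12]$ with
\[
(1+\eta)(\theta+\tfrac12)\leq1,\qquad(1+\eta)(1-2\theta)<1.
\]
Put
\[
\psi(t)=\sum_{n\geq1}\frac{2^{-n}}{\cosh(\eta(t-t_n))},\qquad A(t)=\int_t^{+\infty}\psi(s)\,ds,\qquad\rho(t)=e^{-t}\psi(t).
\]
The function $\psi$ is bounded and integrable, and $|\psi'|\leq\eta\psi$. In particular $\rho(t)\geq\psi(0)e^{-(1+\eta)t}$. Since $\lambda(t)=e^{t+o(t)}$ and $\lambda(t_n)\rho(t_n)\geq1$, condition (\ref{rho}) holds.

Let $\phi$ be a smooth non-decreasing function equal to $0$ on $]-\infty,-1]$ and to $1$ on $[0,+\infty[$. Let $g\geq0$ be smooth, supported in $[0,1]$ and of integral $1$. With $\gamma=(1+\eta)\theta$, we define in $\mathcal K=L^2(\mathbb R)$
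\[
u(s)(w)=e^{-s+(1-\gamma)w}\phi(s-w),\qquad v(t)(w)=A(t)e^{-(1-\gamma)w}g(t-w).
\]
These are translates of two fixed Schwartz functions, multiplied respectively by $e^{-\gamma s}$ and $A(t)e^{-(1-\gamma)t}$. Since $1-\gamma\geq(1+\eta)/2$, the lower bound on $\rho$ gives (a). Next,
\[
\langle v(t),u(s)\rangle=A(t)e^{-s}X(s-t),\qquad X(r)=\int_0^1g(w)\phi(r+w)\,dw.
\]
The function $X$ is smooth and non-decreasing, takes its values in $[0,1]$ and equals $1$ on $[0,+\infty[$. This gives (b), as well as $\langle v(r),u'(r)\rangle=-A(r)e^{-r}$. Using $X\leq1$, we obtain
\[
I(s,t)\geq\int_t^s(A(t)-A(r))e^{-r}\,dr=\int_{\min\{s,t\}}^{\max\{s,t\}}\psi(w)\,|e^{-w}-e^{-s}|\,dw.
\]
Let $\tau=\min\{s,t\}$ and $l=\min\{1,|s-t|\}$. For $w\in[\tau+l/3,\tau+2l/3]$ we have $\psi(w)\geq e^{-1}\psi(\tau)$ and $|e^{-w}-e^{-s}|\geq e^{-\tau-1}l/3$. Hence $I(s,t)\geq\Delta(s,t)/(9e^2)$, which is (c). Lemma \ref{Le4} applies again, and Theorem \ref{Th3} is proved.
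\end{proof}

\end{document}
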